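\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bI}{\mathbf{I}_1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{A short proof of the LMI conditions for boundary observer-based control of high-dimensional semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

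\begin{document}
\maketitle

\begin{abstract}
Wang and Fridman considered a stochastic heat equation on an $M$-dimensional box, with globally Lipschitz nonlinearities and with actuation and sensing on the boundary. They gave linear matrix inequalities (LMIs) under which a finite-dimensional observer-based controller makes the lifted equation mean-square exponentially stable. We give a shorter proof for the same LMIs, gain and decay rate, and for all $L^2$ initial data. It consists of the finite-dimensional It\^o formula and five one-line estimates. As in their setting, the plant has at least one unstable mode; an example shows that this convention cannot simply be dropped. Under their rank conditions, we also prove feasibility for large observer dimension and small Lipschitz constants. This proof needs no eigenvalue asymptotics, and its smallness threshold is independent of the observer dimension. The same computation gives their noise-to-state estimate, with a necessary correction to its constant.
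\end{abstract}

\noindent\textbf{Keywords:} stochastic heat equation, boundary control, finite-dimensional observer, LMIs, Lyapunov method.

\section{Introduction}

Completing squares is a classical way to turn a norm bound on an uncertainty into a Riccati-type condition \cite{Petersen}. In this note it is applied to output-feedback control of semilinear stochastic heat equations, where it leads from the energy identity directly to the design LMIs.

Finite-dimensional compensators for parabolic equations go back to \cite{Curtain,Sakawa}. Katz and Fridman \cite{KF} obtained LMIs that determine the observer dimension in one space variable. Their approach was extended to boundary measurements in \cite{LP1,LP2} and to stochastic equations in \cite{WKF}. Selivanov and Fridman \cite{SF} treated a deterministic 1D semilinear equation by Riccati equations.

In several space variables, linear equations were studied in \cite{LMP,WF24,NP} and semilinear ones in \cite{LZHP}. Wang and Fridman \cite{WF} combined boundary actuation, boundary sensing, Lipschitz nonlinearities and noise on a box of any dimension $M\ge2$. Their main result, Theorem~1, says that certain LMIs imply mean-square exponential stability of the lifted closed loop. Their Remark~6 adds that these LMIs are feasible for large observer dimension $N$ and small Lipschitz constants.

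We know of no proof other than that of \cite{WF}. It applies an infinite-dimensional It\^o formula to strong solutions. The S-procedure then produces auxiliary matrix inequalities, including one for every residual mode, which are converted into the design LMIs. Feasibility rests on an $O(N^{-1/M})$ bound for the output residue, obtained by splitting a lattice sum, and on several successive limits.

The present note keeps the Lyapunov function of \cite{WF} and its elementary bounds on the nonlinear and residual terms. It shortens the argument as follows.
\begin{itemize}
\item Stability follows by adding five estimates, whose right-hand sides sum to the terms in the Schur complements of the design LMIs. No auxiliary matrix inequalities or strong solutions occur, and It\^o's formula is applied only in finite dimensions. We keep the convention of \cite{WF} that there is an unstable mode.
\item The lattice sum is not needed. Feasibility only requires the residue constant to tend to zero, and this follows from Bessel's inequality.
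\item Under the rank conditions of \cite{WF}, feasibility follows from one scaling of a triangular matrix. All scalar parameters, and the threshold for the Lipschitz constants, are independent of $N$.
\end{itemize}

The individual tools are known. Squares are completed in a similar way in \cite{SF}. The triangular structure, and Lyapunov matrices bounded uniformly in $N$, come from \cite{KF,LP1,LP2}; the last two papers also weight the error modes by $\sqrt{\lambda_n}$. Block-diagonal weights appear in \cite{KBF,WF}. No result of these papers is used below. The only outside result, apart from textbook facts, is the standard existence theorem stated in Section~\ref{sec:obs}.

\emph{Notations:} $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2(\cO)$, and a subscript $\Gamma_1$ refers to $L^2(\Gamma_1)$. The Euclidean norm and the induced matrix norm are both written $|\cdot|$. Inequalities between symmetric matrices are inequalities of quadratic forms, and $*$ marks a block determined by symmetry. Young's inequality means $2\langle a,b\rangle\le s\|a\|^2+s^{-1}\|b\|^2$ for $s>0$, in any Hilbert space.

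\section{Mean-square exponential stability under multiplicative noise}

\subsection{The system}

Let $\cO=\prod_{j=1}^M(0,a_j)$, let $\Gamma_1$ be the face $x_M=0$, and let $\Gamma_2=\partial\cO\setminus\Gamma_1$. The plant is
\begin{equation}\label{plant}
\begin{gathered}
\dd z=[\Delta z+qz+f(x,z)]\,\dd t+g(x,z)\,\dd\cW,\qquad z(0)=z_0\in L^2(\cO),\\
\partial_\nu z|_{\Gamma_1}=\textstyle\sum_{i=1}^d b_iu_i,\qquad z|_{\Gamma_2}=0,\qquad
y=\col\{\langle c_m,z\rangle_{\Gamma_1}\}_{m=1}^d .
\end{gathered}
\end{equation}
Here $q\in\R$, $b_i,c_m\in L^2(\Gamma_1)$, and $\cW$ is a scalar Brownian motion. The measurable functions $f,g$ vanish at $z=0$ and are Lipschitz in $z$ with constants $\sigma_f,\sigma_g$.

Let $\mathcal A=-\Delta$ with the homogeneous boundary conditions. It has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$ and an orthonormal eigenbasis $\{\phi_n\}$. For a function $h$ write $h_n=\langle h,\phi_n\rangle$ and $h^N=\col\{h_n\}_{n=1}^N$. On $\cV=\{h\in H^1(\cO):h|_{\Gamma_2}=0\}$ one has $\|\nabla h\|^2=\sum_n\lambda_nh_n^2$.

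Fix a decay rate $\delta>0$, and call mode $n$ unstable if $\lambda_n\le q+\delta+\sigma_f$. Let $N\ge N_0\ge1$, where no mode $n>N_0$ is unstable. In \cite{WF} the positive integer $N_0$ is the number of unstable modes. Then $q+\delta+\sigma_f\ge\lambda_1$, and in particular
\begin{equation}\label{sign}
q+\delta+\sigma_f\ge0 .
\end{equation}
There, $d$ is the largest multiplicity among $\lambda_1,\dots,\lambda_{N_0}$. Here any $d$ is allowed.

\subsection{Lifting and dynamic extension}

Fix real $\mu_1,\dots,\mu_d\notin\{\lambda_n\}$ and $\psi=\col\{\psi_i\}_{i=1}^d$ with $\psi_i\in L^2(\cO)$. Put $\Xi_0=\diag\{q-\mu_i\}$ and $\bu=\col\{u_i\}$. The theorems of \cite{WF} are stated for the lifted system with input $\bv$,
\begin{equation}\label{lifted}
\begin{aligned}
\dd\bu&=[\Xi_0\bu+\bv]\,\dd t, &\bu(0)&=0,\\
\dd w&=[(q-\mathcal A)w-\psi^\top\bv+f(\cdot,z)]\,\dd t+g(\cdot,z)\,\dd\cW,\qquad &w(0)&=z_0,
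\end{aligned}
\end{equation}
where $z=w+\psi^\top\bu$.

\begin{remark}
System \eqref{lifted} is a reformulation of \eqref{plant} when $\Delta\psi_i=-\mu_i\psi_i$ in $\cO$, $\partial_\nu\psi_i=b_i$ on $\Gamma_1$, and $\psi_i=0$ on $\Gamma_2$. In \cite{WF}, $\psi_i$ may also be the extension by zero of a solution on a subdomain. A jump of its normal derivative then adds an interior source to \eqref{plant}. Our results concern \eqref{lifted} with arbitrary $\psi_i\in L^2(\cO)$, so they cover both choices.
\end{remark}

\subsection{Observer and controller}\label{sec:obs}

Define rows $\bb_n=-[\langle\psi_1,\phi_n\rangle,\dots,\langle\psi_d,\phi_n\rangle]$, columns $\bc_n=\col\{\langle c_m,\phi_n\rangle_{\Gamma_1}\}_{m=1}^d$, and
\begin{gather*}
A=\diag\{q-\lambda_n\}_{n=1}^N,\qquad B=\col\{\bb_n\}_{n=1}^N,\qquad C=[\bc_1,\dots,\bc_N],\\
\tilde A=\diag\{\Xi_0,A\},\qquad \tilde B=\col\{I_d,B\},\qquad \bI=\col\{0_{d\times N},I_N\}.
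\end{gather*}
We write $A_0,C_0,\tilde A_0,\tilde B_0$ for these matrices when $N=N_0$. The design assumptions of \cite{WF} are:
\begin{itemize}
\item[(R)] for each eigenvalue $\lambda$, the $\bb_n$ with $n\le N_0$ and $\lambda_n=\lambda$ are linearly independent, and so are the corresponding $\bc_n$;
\item[(H)] the gain $L_0\in\R^{N_0\times d}$ makes $A_0-L_0C_0+\delta I$ Hurwitz.
\end{itemize}
They will be used only for feasibility.

Let $L=\col\{L_0,0\}\in\R^{N\times d}$. The estimate of $w$ is $\hat w=\sum_{n\le N}\hat w_n\phi_n$. Put $\xi=\col\{\bu,\hat w^N\}$ and $\hat f=f(\cdot,\hat w+\psi^\top\bu)$. The observer and the control law are
\begin{equation}\label{observer}
\dd\hat w^N=[A\hat w^N+B\bv+\hat f^N+L(y-\hat y)]\,\dd t,\qquad \hat w^N(0)=0,\qquad \bv=-K\xi,
\end{equation}
where $y-\hat y=\col\{\langle c_m,w-\hat w\rangle_{\Gamma_1}\}_{m=1}^d$.

Well-posedness follows from this special case of \cite[Theorem~4.2.4]{LR}. Let $\mathbb V\subset\mathbb H\subset\mathbb V^*$ be a Gelfand triple of separable Hilbert spaces. Suppose that the drift $\mathcal F:\mathbb V\to\mathbb V^*$ is Lipschitz and that, for some constant $c$,
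\[
2\langle\mathcal F(a)-\mathcal F(b),a-b\rangle_{\mathbb V^*,\mathbb V}\le c\|a-b\|_{\mathbb H}^2-\|a-b\|_{\mathbb V}^2 .
\]
Suppose that the finitely many noise coefficients are measurable in time, uniformly Lipschitz on $\mathbb H$, and locally bounded in time at $0\in\mathbb H$. Then each initial value in $\mathbb H$ gives a unique adapted solution that lies in $L^2(\Omega;C([0,T];\mathbb H))\cap L^2(\Omega\times(0,T);\mathbb V)$ for every $T>0$.

For the state $(\xi,w)$ take $\mathbb H=\R^{d+N}\times L^2(\cO)$ and $\mathbb V=\R^{d+N}\times\cV$. The drift of \eqref{lifted}, \eqref{observer} is $(0,-\mathcal Aw)$ plus a Lipschitz map $\mathbb V\to\mathbb H$, so Young's inequality gives the displayed condition. The strong solutions of \cite{WF} belong to this class.

\subsection{Mean-square $L^2$ stability and feasibility}\label{sec:stab}

Introduce the estimation error, the tail and the output residue,
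\[
e=w^N-\hat w^N,\qquad \tau=\sum_{n>N}w_n\phi_n,\qquad \zeta=\sum_{n>N}\bc_nw_n .
\]
Let $X=\col\{\xi,e\}$ and $\bar f=f(\cdot,z)-\hat f$, and write $g$ for $g(\cdot,z)$. Since $y-\hat y=Ce+\zeta$, the closed loop is
\begin{equation}\label{loop}
\begin{aligned}
\dd X&=\big[(F-\delta I)X+E\zeta+\col\{\bI\hat f^N,\bar f^N\}\big]\dd t+\col\{0,g^N\}\,\dd\cW,\\
\dd w_n&=\big[(q-\lambda_n)w_n-\bb_nK\xi+\hat f_n+\bar f_n\big]\dd t+g_n\,\dd\cW,\qquad n>N,
\end{aligned}
\end{equation}
where
\[
F=\begin{bmatrix}\tilde A-\tilde BK&\bI LC\\0&A-LC\end{bmatrix}+\delta I,\qquad
E=\begin{bmatrix}\bI L\\-L\end{bmatrix}.
\]
The two residue constants are $\|\psi\|_N^2=\sum_{n>N}|\bb_n|^2\le\sum_i\|\psi_i\|^2$ and $\kappa_N=\sum_{n>N}|\bc_n|^2/\lambda_n$.

\begin{proposition}\label{prop:bessel}
The series $\sum_n|\bc_n|^2/\lambda_n$ converges. Hence $\kappa_N\to0$.
\end{proposition}

\begin{proof}
Extend $c_m$ to $\cO$ independently of $x_M$. Since $\phi_n=0$ at $x_M=a_M$, we have $\langle c_m,\phi_n\rangle_{\Gamma_1}=-\langle c_m,\partial_{x_M}\phi_n\rangle$. The vector fields $\nabla\phi_n/\sqrt{\lambda_n}$ are orthonormal. Apply Bessel's inequality to the field $(0,\dots,0,c_m)$.
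\end{proof}

Let $\Psi=(\langle\psi_i,\psi_j\rangle)_{i,j}$ and
\[
\Lambda_2=\begin{bmatrix}\Psi&-B^\top\\-B&I_N\end{bmatrix},\qquad
\Lambda_3=\diag\{\Psi^{1/2},I_N\},\qquad \Lambda_4=\bI .
\]
The Cauchy--Schwarz inequality and the Lipschitz conditions give
\begin{equation}\label{bounds}
\begin{aligned}
|\zeta|^2&\le\kappa_N\|\nabla\tau\|^2,\\
\|\hat f\|^2&\le\sigma_f^2\|\hat w+\psi^\top\bu\|^2=\sigma_f^2\,\xi^\top\Lambda_2\xi,\\
\|\bar f\|^2&\le\sigma_f^2\|w-\hat w\|^2=\sigma_f^2(|e|^2+\|\tau\|^2),\\
\|g\|^2&\le2\sigma_g^2(\|\psi^\top\bu\|^2+\|w\|^2)=2\sigma_g^2(|\Lambda_3\xi+\Lambda_4e|^2+\|\tau\|^2).
\end{aligned}
\end{equation}

The unknowns of the design are scalars $\alpha,\beta_1,\tb_2,\tb_3,\tb_4>0$, matrices $Q_1,Q_2>0$ of orders $d+N$ and $N$, and $Y\in\R^{d\times(d+N)}$. Set $K=YQ_1^{-1}$ and $Q=\diag\{Q_1,Q_2\}$, so that $FQ$ is linear in the unknowns. The LMIs (2.46)--(2.47) of \cite{WF} are
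\begin{equation}\label{lmi}
\begin{gathered}
\begin{bmatrix}FQ+QF^\top&U\\ *&-J\end{bmatrix}<0,\qquad
\begin{bmatrix}\tilde\Upsilon&[\tb_3,\tb_2,\sigma_f,\sigma_g]\\ *&-\diag\{\tb_3,\tb_2,\tb_2,\tfrac12\tb_4\}\end{bmatrix}<0,\\
\tb_4I<Q_2,\qquad\tb_4<1,
\end{gathered}
\end{equation}
where $\tilde\Upsilon=-(2-\beta_1\kappa_N)\lambda_{N+1}+2q+2\delta+\alpha$ and
\begin{align*}
U&=\begin{bmatrix}
\bI L&\tb_3\bI&0&\sigma_gQ_1\Lambda_3^\top&\sigma_fQ_1\Lambda_2^{1/2}&Y^\top&0\\
-L&0&\tb_2I&\sigma_gQ_2\Lambda_4^\top&0&0&\sigma_fQ_2\end{bmatrix},\\
J&=\diag\{\beta_1I,\ \tb_3I,\ \tb_2I,\ \tfrac12\tb_4I,\ \tb_3I,\ \alpha\|\psi\|_N^{-2}I,\ \tb_2I\}.
\end{align*}
If $\|\psi\|_N=0$, the sixth block is omitted. By Schur complements, the first two LMIs are equivalent to
\begin{gather}
FQ+QF^\top+UJ^{-1}U^\top<0,\label{head}\\
(2-\beta_1\kappa_N)\lambda_{N+1}>\theta:=2q+2\delta+\alpha+\tb_3+\tb_2+\sigma_f^2/\tb_2+2\sigma_g^2/\tb_4 .\label{tail}
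\end{gather}

\paragraph{Stability.}
Assume \eqref{sign} and \eqref{lmi}. Let
\[
V=X^\top Q^{-1}X+\|\tau\|^2,\qquad p=\col\{p_1,p_2\}=Q^{-1}X .
\]
Apply the finite-dimensional It\^o formula along \eqref{loop} to $\ee^{2\delta t}X^\top Q^{-1}X$ and to each $\ee^{2\delta t}w_n^2$, $n>N$. Take expectations and add. In our solution class the stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality, and Fubini's theorem applies because $\Ex\int_0^t\sum_n\lambda_nw_n^2\,\dd s<\infty$. We obtain
\begin{equation}\label{ito}
\begin{gathered}
\ee^{2\delta t}\,\Ex V(t)=V(0)+\int_0^t\ee^{2\delta s}\,\Ex\Phi(s)\,\dd s,\\
\Phi=2p^\top FQp-2\|\nabla\tau\|^2+2(q+\delta)\|\tau\|^2+T_1+\dots+T_5 .
\end{gathered}
\end{equation}
The five terms and their estimates are
{\small
\begin{alignat*}{3}
T_1&=2p^\top E\zeta
&&\le\big[\beta_1^{-1}|E^\top p|^2\big]&&+\beta_1\kappa_N\|\nabla\tau\|^2,\\
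T_2&=-2\textstyle\sum_{n>N}w_n\bb_nK\xi
&&\le\big[\alpha^{-1}\|\psi\|_N^2|K\xi|^2\big]&&+\alpha\|\tau\|^2,\\
T_3&=2p_1^\top\bI\hat f^N+2\langle\tau,\hat f\rangle
&&\le\big[\tb_3|\bI^\top p_1|^2+\sigma_f^2\tb_3^{-1}\xi^\top\Lambda_2\xi\big]&&+\tb_3\|\tau\|^2,\\
T_4&=2p_2^\top\bar f^N+2\langle\tau,\bar f\rangle
&&\le\big[\tb_2|p_2|^2+\sigma_f^2\tb_2^{-1}|e|^2\big]&&+(\tb_2+\sigma_f^2\tb_2^{-1})\|\tau\|^2,\\
T_5&=(g^N)^\top Q_2^{-1}g^N+\textstyle\sum_{n>N}g_n^2
&&\le\big[2\sigma_g^2\tb_4^{-1}|\Lambda_3\xi+\Lambda_4e|^2\big]&&+2\sigma_g^2\tb_4^{-1}\|\tau\|^2 .
\end{alignat*}}%
The first four lines are Young's inequality combined with \eqref{bounds}. The fifth is \eqref{bounds} combined with $T_5\le\|g\|^2/\tb_4$, which holds by the last two LMIs.

Since $\xi=Q_1p_1$, $e=Q_2p_2$ and $K\xi=Yp_1$, each of the seven terms in square brackets is the contribution of one block column of $U$ to $p^\top UJ^{-1}U^\top p$. Adding the five lines therefore gives
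\begin{equation}\label{key}
\Phi\le p^\top\big(FQ+QF^\top+UJ^{-1}U^\top\big)p-(2-\beta_1\kappa_N)\|\nabla\tau\|^2+\theta\|\tau\|^2 .
\end{equation}
By \eqref{sign}, $\theta>2(q+\delta+\sigma_f)\ge0$, so \eqref{tail} forces $\beta_1\kappa_N\le2$. As $\|\nabla\tau\|^2\ge\lambda_{N+1}\|\tau\|^2$, inequalities \eqref{head} and \eqref{tail} now give $\Phi\le0$. Hence $\Ex V(t)\le\ee^{-2\delta t}V(0)$.

Finally, $V(0)\le\|z_0\|^2/\tb_4$. Since $w^N=\hat w^N+e$, we also have
\begin{equation}\label{norms}
|\bu|^2+\|w\|^2+|e|^2\le3|X|^2+\|\tau\|^2\le D_1V,\qquad D_1=\max\{1,3|Q|\}.
\end{equation}
This proves the following statement, which contains \cite[Theorem~1]{WF}.

\begin{theorem}\label{thm:main}
Consider \eqref{lifted}, \eqref{observer} with $f,g$ as in Section~2.1 and $z_0\in L^2(\cO)$. Assume \eqref{sign}, which holds whenever there is an unstable mode. If the LMIs \eqref{lmi} hold and $K=YQ_1^{-1}$, then
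\begin{equation}\label{decay}
\Ex\big[|\bu(t)|^2+\|w(t)\|^2+|e(t)|^2\big]\le D_0\,\ee^{-2\delta t}\|z_0\|^2,\qquad t\ge0,
\end{equation}
with $D_0=D_1/\tb_4>1$. Assumption \eqref{sign} may be replaced by $\beta_1\kappa_N\le2$.
\end{theorem}

\begin{remark}
The convention that an unstable mode exists is part of the setting of \cite{WF}, but it is not repeated in the theorem there. The proof in \cite{WF} also needs $\beta_1\kappa_N\le2$, because the condition for $n=N+1$ has to cover all $n>N$. Example~\ref{ex:sign} shows that \eqref{decay} can fail if neither \eqref{sign} nor $\beta_1\kappa_N\le2$ is assumed.
\end{remark}

\paragraph{Feasibility.}
The next statement is \cite[Remark~6]{WF}, with a threshold that is independent of $N$.

\begin{proposition}\label{prop:feas}
Assume $\lambda_{N_0+1}>q+\delta$, {\rm(R)} and {\rm(H)}. There are $\varepsilon>0$ and $N_1$ such that \eqref{lmi} is feasible for all $N\ge N_1$ and all $\sigma_f,\sigma_g\in[0,\varepsilon]$. The solution can be chosen with $Q\ge I$ and $\beta_1\kappa_N\le2$.
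\end{proposition}

\begin{proof}
Since $\mu_i\notin\{\lambda_n\}$, an eigenvector of the diagonal matrix $\tilde A_0$ is supported either on the $\bu$-coordinates or on the modes of a single eigenvalue. In neither case is it annihilated by $\tilde B_0^\top$, by the identity block and by (R), respectively. By the Hautus test there is $K_0$ such that $F_c=\tilde A_0-\tilde B_0K_0+\delta I$ is Hurwitz. So is $F_o=A_0-L_0C_0+\delta I$, by (H).

Take $K=[K_0,0]$ and $N>N_0$. Let a prime denote the part with indices $N_0<n\le N$, and write $\xi=(\xi_0,\xi')$, $e=(e_0,e')$. In the order $(\xi',\xi_0,e_0,e')$ the matrix $F$ is block triangular:
\[
F=\begin{bmatrix}
-G&-B'K_0&0&0\\
0&F_c&\tilde L_0C_0&\tilde L_0C'\\
0&0&F_o&-L_0C'\\
0&0&0&-G\end{bmatrix},\qquad
\begin{aligned}
G&=\diag\{\lambda_n-q-\delta\}_{n=N_0+1}^N>0,\\
\tilde L_0&=\col\{0_{d\times d},L_0\}.
\end{aligned}
\]
Put $(R_1,\dots,R_4)=(G^{1/2},I,I,G^{1/2})$, and let $S_j>0$ solve $F_{jj}S_j+S_jF_{jj}^\top=-R_j^2$. Then $S_1=S_4=\frac12I$, and $S_2,S_3$ are independent of $N$. For $0<s<1$ set
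\[
Q=\diag\{s^{2j}S_j\}_{j=1}^4,\qquad R=\diag\{s^jR_j\}_{j=1}^4 .
\]
The symmetric matrix $R^{-1}(FQ+QF^\top)R^{-1}$ has diagonal blocks $-I$. For $i<j$ its $(i,j)$ block is $s^{j-i}R_i^{-1}F_{ij}S_jR_j^{-1}$. These blocks depend on $N$ only through $G^{-1/2}B'$ and $C'G^{-1/2}$, whose squared norms are at most
\[
\sum_{n>N_0}\frac{|\bb_n|^2+|\bc_n|^2}{\lambda_n-q-\delta}.
\]
This sum is finite by Proposition~\ref{prop:bessel}. Hence one small $s$ gives $FQ+QF^\top\le-\frac12R^2$ for all $N$. After multiplying $Q$ by a fixed constant, we have
\[
I\le Q\le\gamma_1I,\qquad FQ+QF^\top\le-\gamma_2I,
\]
with $\gamma_1,\gamma_2>0$ independent of $N$.

Now take $Y=KQ_1$, $\alpha=\beta_1=1/\varepsilon$ and $\tb_2=\tb_3=\tb_4=\varepsilon<1$. The last two LMIs in \eqref{lmi} hold. The norms of $Q,K,L,\Lambda_2,\Lambda_3,\Lambda_4$ and the number $\|\psi\|_N$ are bounded in $N$. So for $\sigma_f,\sigma_g\le\varepsilon$, each of the seven terms of $UJ^{-1}U^\top$ is $O(\varepsilon)$, uniformly in $N$. Fix $\varepsilon$ so small that \eqref{head} holds for all $N$. Then $\theta$ is bounded, while $\beta_1\kappa_N\to0$ and $\lambda_{N+1}\to\infty$. Thus \eqref{tail} and $\beta_1\kappa_N\le2$ hold for all large $N$.
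\end{proof}

\begin{remark}
The rate $\kappa_N=O(N^{-1/M})$ of \cite[Proposition~1]{WF} was not used, but it too has a short proof. Let $h=\sum_{n>N}\lambda_n^{-1}\langle c_m,\phi_n\rangle_{\Gamma_1}\phi_n\in\cV$. The contribution of $c_m$ to $\kappa_N$ is $k=\|\nabla h\|^2=\langle c_m,h\rangle_{\Gamma_1}$. Integrating $\partial_{x_M}(h^2)$ gives $\|h\|_{\Gamma_1}^2\le2\|h\|\,\|\nabla h\|\le2k\lambda_{N+1}^{-1/2}$. With $k^2\le\|c_m\|_{\Gamma_1}^2\|h\|_{\Gamma_1}^2$ this yields
\[
\kappa_N\le2\lambda_{N+1}^{-1/2}\textstyle\sum_m\|c_m\|_{\Gamma_1}^2 ,
\]
and Weyl's law gives the rate.
\end{remark}

\section{Noise-to-state stability under additive noise}

Replace the noise term in \eqref{lifted} by $g(x)\Sigma(t)\,\dd\cW$. Now $\cW$ is $r$-dimensional, $g$ is a row of $r$ functions in $L^2(\cO)$, and $\Sigma:[0,\infty)\to\R^{r\times r}$ is measurable and locally bounded.

For this case \cite{WF} uses the unknowns $P_2=Q_2^{-1}$ and $\beta_2=1/\tb_2$. With $Z=\diag\{I,P_2\}$, the LMIs (3.3) of \cite{WF} are
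\begin{equation}\label{lmi2}
\begin{bmatrix}\tilde\Upsilon+\beta_2\sigma_f^2&\tb_3&1\\ *&-\tb_3&0\\ *&*&-\beta_2\end{bmatrix}<0,\qquad
\begin{bmatrix}\hat\Theta&\hat U\\ *&-\hat J\end{bmatrix}<0,
\end{equation}
where
\begin{align*}
\hat\Theta&=Z(FQ+QF^\top)Z+\diag\{0,\beta_2\sigma_f^2I\},\\
\hat U&=\begin{bmatrix}\bI L&\tb_3\bI&0&\sigma_fQ_1\Lambda_2^{1/2}&Y^\top\\-P_2L&0&-P_2&0&0\end{bmatrix},\\
\hat J&=\diag\{\beta_1I,\ \tb_3I,\ \beta_2I,\ \tb_3I,\ \alpha\|\psi\|_N^{-2}I\}.
\end{align*}
Put $\sigma_g=0$ in $U$ and $\theta$, so that $\tb_4$ plays no role. The Schur complement of the first LMI is then \eqref{tail}. That of the second is \eqref{head} multiplied by $Z$ on both sides.

In \eqref{ito} only $T_5$ changes. It now satisfies
\[
T_5\le\max\{|P_2|,1\}\,\|g\Sigma\|^2\le\rho\,|\Sigma\Sigma^\top|,\qquad \rho=\max\{|P_2|,1\}\int_{\cO}|g(x)|^2\dd x .
\]
The estimates of $T_1,\dots,T_4$ are unchanged, so the argument following \eqref{key} gives $\Phi\le\rho|\Sigma\Sigma^\top|$. Also $V(0)\le\max\{|P_2|,1\}\|z_0\|^2$. Together with \eqref{ito}, \eqref{norms} and Proposition~\ref{prop:feas}, this proves the next theorem.

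\begin{theorem}\label{thm:nss}
Consider \eqref{lifted}, \eqref{observer} with the additive noise above and $z_0\in L^2(\cO)$. Let \eqref{lmi2} hold, let $K=YQ_1^{-1}$, and assume \eqref{sign} or $\beta_1\kappa_N\le2$. Then for $t\ge0$,
\begin{equation}\label{nss}
\Ex\big[|\bu(t)|^2+\|w(t)\|^2+|e(t)|^2\big]\le D_0\,\ee^{-2\delta t}\|z_0\|^2+\frac{D_1\rho}{2\delta}\sup_{0\le s\le t}|\Sigma(s)\Sigma^\top(s)|,
\end{equation}
with $D_0=D_1\max\{|P_2|,1\}$. Under the assumptions of Proposition~\ref{prop:feas}, the LMIs \eqref{lmi2} are feasible, with $\beta_1\kappa_N\le2$, for all $N\ge N_1$ and $\sigma_f\le\varepsilon$.
\end{theorem}

\begin{remark}
In \cite[Theorem~2]{WF} the last term of \eqref{nss} appears without the factor $D_1$. Example~\ref{ex:nss} shows that some such factor is necessary.
\end{remark}

\section{Examples}

The LMIs are those of \cite{WF}, where they are studied numerically. The two examples below are not part of the proofs. They only explain the presence of \eqref{sign} and of $D_1$.

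In both, $\cO=(0,\pi)\times(0,\pi/2)$ and $d=N_0=1$. The eigenfunctions are multiples of $\sin(jx_1)\cos(\ell x_2)$, with $j,\ell\ge1$ and $\ell$ odd. The eigenvalues are $j^2+\ell^2$, so $\lambda_1=2$ and $\lambda_2=5$. Let $b_1=c_1$ be the multiple of $\sin x_1$ for which $\bc_n=1$ if $j=1$ and $\bc_n=0$ otherwise. Let $\psi_1$ solve the elliptic problem of Remark~1 on all of $\cO$. Green's formula gives $\bb_n=-\bc_n/(\lambda_n-\mu_1)$, so (R) holds.

\begin{example}\label{ex:sign}
Let $a$ be large, and take
\[
N=1,\quad f=g=0,\quad q=2-a,\quad \mu_1=3-a,\quad \delta=\tfrac12,\quad L_0=1-a .
\]
Then (H) holds and \eqref{sign} fails. Put $\eta=\sum_{n>1}\bc_n\bb_n/(\lambda_n-q)$. Both $-\eta$ and $\|\psi\|_1^2$ are comparable to $\sum_{\ell=3,5,\dots}(\ell^2+a)^{-2}$, and hence to $a^{-3/2}$. Choose
\[
K=[0,k],\qquad k=-\frac{a}{\bb_1+aL_0\eta}=O(a^{1/2}).
\]
By \eqref{loop},
\[
\frac{\dd}{\dd t}\Big(\hat w_1+L_0e+aL_0\sum_{n>1}\frac{\bc_nw_n}{\lambda_n-q}\Big)=-(a+\bb_1k+aL_0\eta k)\,\hat w_1=0 .
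\]
For $z_0=\phi_1$ this bounded linear functional of the state stays equal to $L_0\ne0$. So \eqref{decay} fails.

Nevertheless the LMIs hold for this gain. Take $Q=\diag\{a^3,a^{9/4},a^{9/8}\}$, $Y=KQ_1$, $\alpha=\beta_1=a/2$, and $\tb_i=\sigma_f=\sigma_g=\varepsilon$. Let $\varepsilon\to0$ with $a$ fixed. Since $\kappa_1<1/4$, the limit of \eqref{tail} follows from $10-5a/8>5-3a/2$. For $a\to\infty$, the limit of the matrix in \eqref{head} has the form
\[
\begin{bmatrix}-a^3&O(a^{11/4})&0\\ *&-(2+o(1))a^{13/4}&O(a^{17/8})\\ *&*&-(1+o(1))a^{9/8}\end{bmatrix}.
\]
After scaling its diagonal to $-I$, the other entries are $O(a^{-1/16})$, so it is negative definite for large $a$. Fix such an $a$. Then \eqref{lmi} holds for all small $\varepsilon>0$.
\end{example}

\begin{example}\label{ex:nss}
Take $q=5/2$, $\delta=2$, $\mu_1=0$, $L_0=3$ and $f=0$, so that (H) holds. By Proposition~\ref{prop:feas}, the LMIs \eqref{lmi2} have a solution with $P_2\le I$ for some $N\ge2$ and small $\sigma_f>0$. Let $z_0=0$, $r=1$, $g=\phi_2$ and $\Sigma=1$. Then $\rho/(2\delta)=1/4$.

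Since $\bc_2=0$, the solution is $\xi=0$, $w=w_2\phi_2$, where $\dd w_2=-\frac52w_2\,\dd t+\dd\cW$. The left-hand side of \eqref{nss} equals $2\,\Ex w_2^2(t)$, which tends to $2/5>1/4$.
\end{example}

\section{Conclusions}

For a plant with an unstable mode, the stability theorem of \cite{WF} follows from one energy identity and five elementary estimates. Under the rank conditions, feasibility for small Lipschitz constants and large $N$ follows from Bessel's inequality and one scaling. The growth rate of the eigenvalues enters neither proof.

\end{document}
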